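# How Many Seeds Can Outliers Spoil? Sharp Contamination Bounds for PageRank on Neighborhood Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Personalized PageRank (PPR) on the $r$-neighborhood graph of $n$ samples, after an adversary has added outliers. The samples have a smooth positive density on the torus of dimension $d\ge2$, the teleportation parameter is proportional to $r^2$, and $r\to0$ with $nr^{d+2}/\log n\to\infty$. We determine, up to constants, how many outliers are needed to distort the PPR sweep cuts of any given number of seeds. For $d\geq 3$, the first seed is lost at $nr^{d-1}$ outliers. This is also the threshold for exact recovery of clusters that the clean PPR vector separates with a margin. A constant fraction of seeds is lost at $nr\sqrt{\log(1/r)}$, $nr^{4/3}$, $nr^{5/3}$ and $nr^2\log^2(1/r)$ outliers for $d=2,3,4,5$, and at $nr^2$ outliers for $d\ge6$.

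## 1 Introduction

Guarantees for local clustering by PPR typically compare the PPR vector of a graph with that of an induced subgraph. Zhu et al. [1] control the difference through a *leakage* vector. For seeds in a large *good set*, its mass is $O(\Phi/\alpha)$, where $\Phi$ is the normalized cut of the subgraph and $\alpha$ is the teleportation parameter. Green et al. [2] add a *soakage* vector and obtain entrywise bounds, which yield exact recovery of density clusters.

A neighborhood graph has another natural induced subgraph: when the data contain outliers, the graph of the clean points. We ask how large the good set is for this subgraph, and when the comparison holds entrywise. With $m$ outliers we have $\Phi=O(m/n)$, so the leakage argument tolerates about $n\alpha$ of them. That argument treats all leaked mass as lost. Outliers, however, return the mass they receive unless they are arranged to carry it away and store it. We find the cost of doing so.

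## 2 Background and related work

### 2.1 PPR on a contaminated neighborhood graph

Let $X$ consist of $n$ independent draws from a density $f$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $Y$ be any finite set of further points, possibly depending on $X$, and put $Z=X\cup Y$. The graph $G$ joins points of $Z$ at distance at most $r$; each point is its own neighbor. With $W$ the lazy random walk matrix of $G$, the PPR vector of a seed $v$ solves
$$p_v=\alpha e_v+(1-\alpha)p_vW .$$
Put $D=nr^d$. The *scores* and the *sweep cuts* on the clean points are
$$g_v(u)=nD\,\frac{p_v(u)}{\deg(u)},\qquad S_{\beta,v}=\{u\in X:g_v(u)>\beta\}.$$
A tilde marks the corresponding object for the induced subgraph $\widetilde G=G[X]$.

### 2.2 Measuring the damage

**Definition 1.** The *distortion* of a seed $v\in X$ is
$$\Delta_v=\frac1{nD}\int_0^\infty\widetilde{\rm vol}\big(S_{\beta,v}\,\triangle\,\widetilde S_{\beta,v}\big)\,d\beta=\frac1{nD}\sum_{u\in X}\widetilde\deg(u)\,|g_v(u)-\widetilde g_v(u)| .$$

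The distortion lies in $[0,2]$ and bounds the total variation distance between $p_v$ and $\widetilde p_v$.

For $\mathcal C\subseteq\mathbb T^d$, write $\mathcal C[X]=\mathcal C\cap X$, and let $\mathcal C_\sigma$ be the closed $\sigma$-neighborhood of $\mathcal C$. Following [2, 3], a sweep cut *separates* $\mathcal C$ from $\mathcal C'$ if it contains all of $\mathcal C[X]$ and none of $\mathcal C'[X]$.

### 2.3 Related work

The closest earlier results are the leakage bounds of [1, 2]. General perturbation bounds for PageRank also lose a factor $1/\alpha$ [4]. Breakdown under added points is a classical notion [5], which has been studied for cluster analysis [6] and for block models [7]. Wan and Meilă [8] define breakdown points for reweighted graphs. Thorpe and Wang [9] bound the effect on Laplace learning of moving each point a short distance.

Our constructions draw on two known ideas. Many small absorbers can act as a bulk absorption term [10], and concave transport costs favor branched networks [11]. In the proofs we also use Stampacchia's truncation method [12] and the standard pointwise consistency calculation for graph Laplacians [13].

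### 2.4 Summary of results

1. In Section 3 we bound the number of distorted seeds for every number of outliers, and give an entrywise bound that preserves exact recovery.
2. In Section 4 we explain where the exponents come from.
3. In Section 5 we show that both results are sharp up to constants.

All proofs are in the appendix.

## 3 Main results

### 3.1 Preliminaries

We assume the following throughout.

- (A1) *Density.* The dimension $d\ge2$ is fixed, and $f$ is smooth and strictly positive.
- (A2) *Radius.* As $n\to\infty$, $r\to0$ and $nr^{d+2}/\log n\to\infty$.
- (A3) *Teleportation.* $\alpha=ar^2$ for a fixed $a>0$.

Under (A3) the walk travels a distance of constant order before teleporting. Up to logarithmic factors, this is the scaling in [2]. Constants may depend on $d,f,a$, and "with high probability" means with probability tending to one.

For $0<s\le1$, let ${\rm cap}(s)=s^{d-2}$ if $d\ge3$, and ${\rm cap}(s)=1/\log(e/s)$ if $d=2$. Define
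$$m(s)=n\Big(r^{d/2}\sqrt{{\rm cap}(s)}+\varepsilon_d\,{\rm cap}(s)\Big),\qquad
\varepsilon_d=\begin{cases}r\sqrt{\log(1/r)},&d=2,\\ r^{(d+1)/3},&d=3,4,\\ r^2\log^2(1/r),&d=5,\\ r^2,&d\ge6.\end{cases}\tag{1}$$
We will show that $m(s)$ is the price of distorting $ns^d$ seeds. At the two ends of the range,
$$m(1)\asymp n\varepsilon_d,\qquad m(r)\asymp nr^{d/2}\sqrt{{\rm cap}(r)}\asymp\begin{cases}nr/\sqrt{\log(1/r)},&d=2,\\ nr^{d-1},&d\ge3.\end{cases}$$

### 3.2 The size of the good set

**Theorem 1.** *For each $\theta\in(0,1)$ there is $c>0$ such that the following holds with high probability. For all $s\in[r,1]$ and all $Y$ with $|Y|\le c\,m(s)$,*
$$\#\{v\in X:\Delta_v>\theta\}\le ns^d .$$
*If $|Y|\le c\,m(r)$, then $\Delta_v\le\theta$ for every $v\in X$.*

*Remark 1.* The leakage bound with Markov's inequality gives such a count, in total variation, when $|Y|\lesssim nr^2s^d$. Theorem 1 allows at least $s^{-2}$ times as many outliers in every dimension. For $d\le5$ it gains an unbounded factor even when $s$ is constant.

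### 3.3 Exact cluster recovery

Small distortion does not prevent individual points from being misplaced. For this we need an entrywise bound.

**Theorem 2.** *For each $\theta,\sigma\in(0,1/4)$ there is $c>0$ such that the following holds with high probability. For all $Y$ with $|Y|\le c\,m(r)$ and all $u,v\in X$,*
$$\min_{X\cap B(u,\sigma)}\widetilde g_v-\theta\ \le\ g_v(u)\ \le\ \max_{X\cap B(u,\sigma)}\widetilde g_v+\theta .$$
*In particular, if $\widetilde g_v>\beta+\theta$ on $\mathcal C_\sigma[X]$ and $\widetilde g_v\le\beta-\theta$ on $\mathcal C'_\sigma[X]$, then $S_{\beta,v}$ separates $\mathcal C$ from $\mathcal C'$.*

The adversary may know the seed, and may place outliers inside either cluster.

## 4 Analysis overview

The following heuristic explains (1). Measure length in units of $r$, and conductance in units of $D^2$. A tight group of $kD$ outliers has volume at least $k^2D^2$, and acts as a sink of conductance $\alpha k^2$. A chain of $\rho$ such groups is a wire of conductance $k^2/\rho$.

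Both effects are quadratic in $k$, which rewards concentration. However, the clean graph can deliver conductance only $\rho^{d-2}$ to a region of diameter $\rho$ when $d\geq3$. The adversary therefore collects mass with a tree of wires. Its trunk costs $\rho^{(d+1)/2}D$ points, its tips cost at least $\rho^{d-2}D$, and its sink costs $r^{-1}\rho^{(d-2)/2}D$.

The sink gives the first term of (1). For $d=3,4$, trunk and sink balance at $\rho=r^{-2/3}$, and a forest of such trees gives the second term. For $d\ge6$ the tips cost more than the trunk. For $d=5$ all levels of the tree cost the same.

To prove Theorem 1 we must handle arbitrary configurations. We do so with a cutoff function built from a metric in which thick wires have length zero.

## 5 Negative result

**Theorem 3.** *Fix $\theta\in(0,1)$.*

*(i) There is $C$ such that, with high probability, for every $s\in[r,1]$ some $Y$ with $|Y|\le C\,m(s)$ gives $\Delta_v\ge1-\theta$ for at least $(1-\theta)ns^d$ seeds.*

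*(ii) Let $\mathcal C,\mathcal C'$ be disjoint nonempty open sets. There are $C,s_0>0$ such that, with high probability, for every $s\in[r,s_0]$ some $Y$ with $|Y|\le C\,m(s)$ has the following effect. For at least $(1-\theta)n$ seeds, every sweep cut that avoids $\mathcal C'[X]$ misses at least $ns^d/2$ points of $\mathcal C[X]$.*

*The sets $Y$ can be chosen without seeing $X$.*

Part (ii) with $s=r$ shows that Theorem 2 is sharp, even if the sweep level is chosen by an oracle. Taking $s$ to be a small constant in Theorems 1 and 3(i) gives the breakdown point for a typical seed.

**Corollary 1.** *The quantity $\sup_{|Y|\le m_n}n^{-1}\sum_{v\in X}\Delta_v$ tends to zero in probability if and only if $m_n=o(n\varepsilon_d)$.*

## 6 Discussion

Exact recovery is much more fragile than approximate recovery. In three dimensions they tolerate $nr^2$ and $nr^{4/3}$ outliers, respectively. The leakage bound gives the correct order for the latter precisely when $d\ge6$.

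Our results concern the sweep cuts themselves, and do not cover selecting one by its normalized cut in the contaminated graph. We also do not treat densities that vanish between clusters.

## A Proofs

### A.1 Notation and basic inequalities

Let $L$ be the power of two with $2\sqrt d\le rL<4\sqrt d$, and divide the torus into $L^d$ *cells* of side $1/L$. Points in equal or face-adjacent cells are neighbors. By Chernoff's bound, with high probability every cell contains $\asymp D$ points of $X$. We work on this event.

For $w:Z\to\mathbb R$, let $w_z$ be its mean over the clean points of cell $z$. Let $w_B$ be the mean of $w_z$ over the cells of a dyadic cube $B$. Let $Aw(x)$ be the mean of $w$ over the neighbors of $x$. The inner product $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|_q$ refer to the uniform probability measure on $X$.

Write $\nabla w$ for the difference across an edge, put $\lambda=2\alpha/(1-\alpha)\asymp L^{-2}$, and define
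$$\mathcal E(w)=\frac1{D^2}\sum_{\rm edges}(\nabla w)^2,\qquad Q(w)=\frac1{\lambda nD}\Big(\sum_{\rm edges}(\nabla w)^2+\lambda\sum_{x\in Z}\deg(x)w(x)^2\Big).$$
Then $\mathcal E\lesssim L^{d-2}Q$. We write $\mathcal E_B$ for the contribution of edges inside $B$. The form $Q^+=Q-\widetilde Q$ is nonnegative. It involves only the edges meeting $Y$ and the extra degrees $\deg^+=\deg-\widetilde\deg$, where $\widetilde\deg=0$ on $Y$.

The PPR equation is equivalent to
$$Q(g_v,w)=w(v)\quad\text{for all }w.\tag{A.1}$$
Hence $g_v(u)=g_u(v)$, and $(1+\lambda)g_v\ge Ag_v$ with equality off $v$. Since all degrees are $\gtrsim D$,
$$\sum_Zg_v\lesssim n,\qquad g_v(x)\lesssim r^{-d}\ \ (x\ne v),\qquad g_v(v)\lesssim r^{-d}+nr^2.\tag{A.2}$$
For $h:X\to\mathbb R$, the function $\Gamma h(x)=\langle g_x,h\rangle$ on $Z$ satisfies $Q(\Gamma h,w)=\langle h,w\rangle$.

**Lemma 1.** *The following hold for every $Y$, including $Y=\emptyset$. Here $z(x)$ is the cell of $x$, and $Z_0$ is any set with $X\subseteq Z_0\subseteq Z$ and $O(D)$ points per cell.*

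*(a) We have $\sum_{x\in Z}(w(x)-w_{z(x)})^2\lesssim D\,\mathcal E(w)$, and $A|w|\lesssim\max_z|w_z|+\mathcal E(w)^{1/2}$.*

*(b) If $B$ has side $H$ cells, then $\sum_{Z_0\cap B}(w-w_B)^2\lesssim DH^2\mathcal E_B(w)$.*

*(c) If $w$ is nonzero at no more than $k$ points of $Z_0$, and $k/n$ is below a small constant, then $\sum_{Z_0}w^2\lesssim D\,(1+(k/D)^{2/d})\,\mathcal E(w)$.*

*(d) If $|w_z|\ge\theta$ on cells of total Lebesgue measure at least $t^d$, then $\theta^2{\rm cap}(t)\lesssim\widetilde Q(w)$.*

*Proof.* By Jensen's inequality, for any vertex sets $U,U'$,
$$\sum_{x\in U,\,y\in U'}(w(x)-w(y))^2\ge|U||U'|\,({\rm mean}_Uw-{\rm mean}_{U'}w)^2.\tag{A.3}$$
Taking $U=\{x\}$ and $U'=X\cap z(x)$ gives the first part of (a). The second follows by Cauchy–Schwarz.

Applied to face-adjacent cells, (A.3) bounds the lattice energy of $(w_z)$ in $B$ by $O(\mathcal E_B(w))$. The Poincaré inequality on a lattice cube then gives (b). For (c), apply (b) to cubes with $H\asymp1+(k/D)^{1/d}$, large enough that $w$ vanishes on half of each.

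For (d), let $\mu$ be the uniform probability measure on those cells. Its Fourier coefficients on $(\mathbb Z/L)^d$ satisfy $|\hat\mu|\le1$ and $\sum|\hat\mu|^2\le t^{-d}$. Splitting at $|\xi|=1/t$ gives
$$\sum_\xi\frac{|\hat\mu(\xi)|^2}{1+|\xi|^2}\lesssim\frac1{{\rm cap}(t)}.$$
The normalized Fourier coefficients $b_\xi$ of $(|w_z|)$ satisfy $\sum(1+|\xi|^2)|b_\xi|^2\lesssim\widetilde Q(w)$. Cauchy–Schwarz completes the proof. □

For smooth $\varphi$ and $x\in X$, put
$$h_\varphi(x)=\frac1{\lambda D}\sum_{y\in X,\,y\sim x}(\varphi(x)-\varphi(y))+\frac{\widetilde\deg(x)}{D}\varphi(x),$$
so that $\widetilde Q(\varphi,w)=\langle h_\varphi,w\rangle$. Let $\nu_d$ be the volume of the unit ball. By Taylor expansion, the conditional mean of $h_\varphi(x)$ converges uniformly to
$$\mathcal L\varphi=\nu_d\Big(f\varphi-\frac{{\rm div}(f^2\nabla\varphi)}{4a(d+2)f}\Big).$$
Its variance is $O(1/(nr^{d+2}))$ and its summands are $O(1/(rD))$. Bernstein's inequality and (A2) therefore give $\|h_\varphi-\mathcal L\varphi\|_\infty\to0$ in probability. By elliptic regularity, $\mathcal L$ is a bijection of $C^\infty(\mathbb T^d)$.

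Write $\varphi^Y=\Gamma h_\varphi$. Completing the square shows that $\varphi^Y$ minimizes
$$F_\varphi(w)=\widetilde Q(w-\varphi)+Q^+(w).\tag{A.4}$$
In particular, $\varphi^\emptyset=\varphi$ exactly.

### A.2 Proof of Theorem 1

The argument has three steps.

1. We reduce $\Delta_v$ to finitely many differences $\varphi^Y(v)-\varphi(v)$.
2. We bound their energy by constructing a competitor in (A.4).
3. We count the points at which they can be large.

**Step 1.** The reduction holds for any number of outliers.

**Lemma 2.** *For each $\theta>0$ there are smooth $\varphi_1,\dots,\varphi_k$ such that, with high probability, for all $Y$ and all $v\in X$,*
$$\Delta_v\le\theta/2+C\sum_{i\le k}|\varphi_i^Y(v)-\varphi_i(v)|.$$

*Proof.* Let $\mu(t)\lesssim1/t$ be the fraction of $X$ on which $g_v>t$. The truncation $w=\min\{(g_v-t)_+,t\}$ satisfies $Q(w)\le Q(g_v,w)\le t$. For $t$ above a constant, Lemma 1(c) gives
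$$t\,\mu(2t)\lesssim t^{-2/d}+r^2.$$
By (A.2), only $O(\log(1/r))$ dyadic levels above $t$ contain a point other than $v$, and $g_v(v)/n=o(1)$. Summing over the levels,
$$\|(g_v-t)_+\|_1\lesssim t^{-2/d}+o(1),\tag{A.5}$$
uniformly in $v$ and $Y$.

Let $\Pi$ average over the clean points in each dyadic cube of side $\tau$. Since $Q(\min\{g_v,t\})\le t$, Lemma 1(b) gives
$$\|g_v-\Pi g_v\|_1\lesssim\tau\sqrt t+t^{-2/d}+o(1).$$
This is small once we fix a large $t$ and then a small $\tau$. The same holds for $\widetilde g_v$. It remains to bound
$$\|\Pi(g_v-\widetilde g_v)\|_1=\sum_B|\langle g_v-\widetilde g_v,1_B\rangle|.$$
Replace each $1_B$ by a smooth function $\mathcal L\varphi_B$, valued in $[0,1]$, that agrees with $1_B$ off a set of small measure. By (A.5) the resulting error is as small as we wish. Replacing $\mathcal L\varphi_B$ by $h_{\varphi_B}$ adds $o(1)$. Finally, $\langle g_v-\widetilde g_v,h_\varphi\rangle=\varphi^Y(v)-\varphi(v)$. □

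**Step 2.** For $\eta:Z\to[0,1]$, define
$$\mathcal J(\eta)=\frac1{\lambda nD}\Big(\sum_{\rm edges}(\nabla\eta)^2+\lambda\sum_X\widetilde\deg\;\eta^2+\lambda\sum_Z\deg^+(1-\eta)^2\Big).$$
Across an edge, $(\nabla\varphi)^2\le C_\varphi\lambda$. The product rule therefore gives
$$\widetilde Q(\varphi^Y-\varphi)\le F_\varphi\big(\varphi(1-\eta)\big)\le C_\varphi\,\mathcal J(\eta).\tag{A.6}$$

**Lemma 3.** *Let $M=|Y|/D$. Then $\mathcal J(0)\lesssim L^{-d}(M+M^2)$ and $\min_\eta\mathcal J(\eta)\lesssim|Y|/(n\varepsilon_d)$.*

*Proof.* The first bound holds because $\sum\deg^+\lesssim|Y|D+|Y|^2$.

For the second, let cell $z$ contain $y_zD$ outliers. Fix $K\ge1$ and call $z$ a *sink* if $y_z>K$. Every outlier has $O(D)$ clean neighbors and $O(KD)$ outlier neighbors outside sinks. Hence the sum of $\deg^+$ over points outside sinks is $O(KMD^2)$.

A *link* is a pair $e=\{z,z'\}$ of distinct cells at distance at most $r$. Put $y_e=y_z+y_{z'}$. Then $\sum_ey_e\lesssim M$, and $e$ carries $O(D^2(1+y_e^2))$ edges. So if $\eta$ is constant on cells and equals one on sinks,
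$$L^{d-2}\mathcal J(\eta)\lesssim\sum_e(1+y_e^2)(\nabla_e\eta)^2+L^{-2}\sum_z\eta_z^2+\frac{KM}{L^2}.\tag{A.7}$$

Let $\rho\le L$ be a power of two. Call a link *thick* if $y_e^2>\rho^{d-1}$, and *thin* otherwise. Give thick links length zero and thin links length one, and set
$$\eta^\rho_z=\big(1-{\rm dist}(z,\text{sinks})/\rho\big)_+ .$$
This function is constant across thick links and changes by at most $1/\rho$ across thin ones.

Let $U_\rho$ be its support. From $z\in U_\rho$ there is a simple path to a sink with fewer than $\rho$ thin links. If the path has at most $2\rho$ links, then $z$ is within $O(\rho)$ cells of a sink. Otherwise its first $2\rho$ links include at least $\rho$ thick ones, all within $O(\rho)$ cells of $z$. Double counting gives
$$|U_\rho|\lesssim\rho^dM/K+\rho^{d-1}\,\#\{\text{thick links}\}.$$

Now let $\eta$ be the average of $\eta^\rho$ over a set $I$ of such scales. For any set of distinct powers of two, $(\sum\rho^{-1})^2\le4\sum\rho^{-2}$. Apply this at each link, and at each cell after using $L^{-1}\le\rho^{-1}$. Then (A.7) becomes
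$$L^{d-2}\mathcal J(\eta)\lesssim\frac{KM}{L^2}+\frac1{|I|^2}\sum_{\rho\in I}\Big(\frac{\rho^{d-2}M}K+\sum_e\frac{\min\{y_e^2,\rho^{d-1}\}}{\rho^2}\Big).\tag{A.8}$$
The inner sum is $O(M\rho^{(d-5)/2})$. When $d=5$, even its sum over all $\rho$ is $O(M)$, because $\sum_\rho\min\{y^2/\rho^2,\rho^2\}\lesssim y$. We choose the parameters as follows.

| $d$ | scales in $I$ | $K$ | bound in (A.8) |
|---|---|---|---|
| $2$ | $L^{3/4}\le\rho\le L$ | $L/\sqrt{\log L}$ | $M/(L\sqrt{\log L})$ |
| $3,4$ | one $\rho\asymp L^{2/3}$ | $L^{(d+1)/3}$ | $ML^{(d-5)/3}$ |
| $5$ | $1\le\rho\le L^{1/3}$ | $L$ | $M/\log^2L$ |
| $\ge6$ | $\rho=1$ | $1$ | $M$ |

Each bound has order $M/(L^2\varepsilon_d)$. Since $M/L^d\asymp|Y|/n$, the lemma follows. □

**Step 3.** Suppose $|Y|\le c\,m(s)$ with $c\le1$. Use the first or second bound of Lemma 3, according to which term of (1) is larger. This gives $\min\mathcal J\lesssim c\,{\rm cap}(s)$.

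Let $w=\varphi_i^Y-\varphi_i$, and allow constants to depend on the $\varphi_i$. By (A.6), $\widetilde Q(w)\lesssim c\,{\rm cap}(s)$. Fix $\theta',\tau\in(0,1)$. If $c$ is small enough, Lemma 1(d) shows that the cells with $|w_z|\ge\theta'$ have measure less than $(\tau s)^d$. They contain $O(\tau^dns^d)$ clean points.

By Lemma 1(a) for $\widetilde G$, the number of clean points with $|w(x)-w_{z(x)}|\ge\theta'$ is
$$O\big(c\,nr^2{\rm cap}(s)/\theta'^2\big)=O(c\,ns^d/\theta'^2).$$
Choose $\theta'$, $\tau$ and $c$ small, in that order. Lemma 2 then gives the first claim.

Now let $|Y|\le c\,m(r)$, so that $\mathcal J(0)\lesssim c\,{\rm cap}(r)$. Since $Q(w,\cdot)=-Q^+(\varphi_i,\cdot)$, we have
$$Q(w)\le Q^+(\varphi_i)\lesssim c\,{\rm cap}(r).$$
Lemma 1(a) and (d) give $A|w|\lesssim\sqrt c$ everywhere. The function $\varphi_i^Y$ is bounded by (A.2), and its defining equation gives $\varphi_i^Y=A\varphi_i^Y+O(r^2)$. Also $\varphi_i=A\varphi_i+O(r)$. Hence $|w|\lesssim\sqrt c+r$ on $X$, and Lemma 2 gives the second claim. □

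### A.3 Proof of Theorem 2

We first prove a mean value inequality that survives contamination.

**Lemma 4.** *For each $\sigma\in(0,1/4)$ there are $c_\sigma,C_\sigma>0$ such that the following holds for large $n$. Suppose $|Y|\le c_\sigma D/r$, $u\in X$, and $w\ge0$ satisfies $w\le Aw$ on $Z\cap B(u,\sigma)$. Then*
$$w(u)\le\frac{C_\sigma}n\sum_{Z\cap B(u,\sigma)}w .$$

*Proof.* By scaling, assume the sum is at most $n$. Then $w\le Aw\lesssim r^{-d}$ on $B(u,\sigma/2)$.

Fit as many disjoint concentric shells of width $5r$ as possible into this ball. Call a shell *light* if it contains at most $D$ outliers. For small $c_\sigma$, at least half are light. Let $\zeta$ be the radial function that vanishes at $u$, has slope one on the middle fifth of each light shell, and has slope zero elsewhere. Its maximum satisfies $\zeta_*\gtrsim\sigma$.

Let $Z_0$ consist of $X$ and the outliers in light shells. It has $O(D)$ points per cell. If $\nabla\zeta\ne0$ on an edge, then both endpoints lie in $Z_0$ and have degree $O(D)$.

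Put $T(t)=\max\{w(x):\zeta(x)\le t\}$. We claim that, for a large constant $C_0$,
$$T(t)\le C\rho^{-d}+4^{-d}\,T(t+3\rho)\qquad\text{if }\rho\ge C_0r\text{ and }t+3\rho<\zeta_*.\tag{A.9}$$
Write $T=T(t+3\rho)$ and $b=T\min\{1,(\zeta-t-\rho)_+/\rho\}$. For $l\ge0$, let $w_l=(w-l-b)_+$ on $\{\zeta\le t+3\rho\}$, and let $w_l=0$ elsewhere. It vanishes wherever $\zeta\ge t+2\rho$. Let $k(l)$ count the points of $Z_0$ in its support.

The hypothesis gives $\sum\nabla w\,\nabla w_l\le0$. Therefore $\sum(\nabla w_l)^2\le-\sum\nabla b\,\nabla w_l$, and Cauchy–Schwarz yields
$$\mathcal E(w_l)\lesssim(Tr/\rho)^2\,k(l)/D.\tag{A.10}$$

Start at $l=\Lambda\rho^{-d}$ for a large constant $\Lambda$, so that $k(l)\le n\rho^d/\Lambda$. Suppose the current bound is $k(l)\le k$, with $k\ge D$. By (A.10) and Lemma 1(c), raising $l$ by $C(k/D)^{1/d}Tr/\rho$ improves the bound to $k/2$. These increments decrease geometrically. We thus reach $k(l)\le D$ at a level
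$$l\le\Lambda\rho^{-d}+CT\Lambda^{-1/d}.$$
At this level, Lemma 1(c) bounds all cell means of $w_l$ by $O(Tr/\rho)$, and Lemma 1(a) gives $Aw_l\lesssim Tr/\rho$.

If $\zeta(x)\le t$, then $b$ vanishes at all neighbors of $x$, so $w(x)\le l+Aw_l(x)$. Taking $\Lambda$ and $C_0$ large proves (A.9).

Finally, iterate (A.9) from $t=0$ with $\rho_i=2^{-i}\zeta_*/7$, until $\rho_i<C_0r$. Bounding the last term by $w\lesssim r^{-d}$ gives $w(u)\le T(0)\lesssim\sigma^{-d}$. □

We now prove the theorem. Since $m(r)\lesssim D/r$, Lemma 4 applies when $c$ is small. By Theorem 1 we may assume that $\Delta_v\le\theta'$ for every seed, with $\theta'$ as small as needed. Then $p_v(Y)\le\theta'$, and so
$$\|g_v-\widetilde g_v\|_1+\frac1n\sum_Yg_v\lesssim\theta'.\tag{A.11}$$

**Upper bound.** Suppose first that $v\in B(u,\sigma)$. The maximum principle and $Q\ge\widetilde Q$ give
$$g_v(u)\le g_v(v)=\max_w\{2w(v)-Q(w)\}\le\widetilde g_v(v).$$
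Otherwise, let $\beta$ be the maximum in the theorem. Apply Lemma 4 to $(g_v-\beta)_+$ and use (A.11).

**Lower bound.** Let $\beta$ be the minimum in the theorem. By (A.2), $\beta\lesssim\sigma^{-d}$. For $\sigma'\le\sigma$, put
$$\psi=\Gamma\big(1_{X\setminus B(u,\sigma')}\,\widetilde\deg/D\big).$$
Then $0\le\psi\le1$, and $(1+\lambda)\psi=A\psi$ on $B(u,\sigma')$. Lemma 4 therefore applies to $(\beta\psi-g_v)_+$ on this ball. There the function is at most $|\widetilde g_v-g_v|$ on $X$, and at most $\beta$ on $Y$. Hence
$$g_v(u)\ge\beta\psi(u)-C_{\sigma'}(\theta'+\beta|Y|/n).$$
Moreover $\psi(u)\ge1-\theta'-\widetilde p_u(B(u,\sigma'))$. By (A.5), the last term is uniformly small when $\sigma'$ is small. Since $|Y|/n\to0$, choosing $\sigma'$ and then $\theta'$ completes the proof. □

### A.4 Proof of Theorem 3

Let $\psi=\Gamma(\widetilde\deg/D)$, the minimizer of (A.4) for $\varphi=1$. By Definition 1,
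$$\Delta_v\ge1-\psi(v),\qquad\|g_v\|_1\asymp\psi(v).\tag{A.12}$$

**Lemma 5.** *Fix $\delta\in(0,1)$. Let $S$ be a dyadic cube of side $\ell$ cells, where $\ell_0(\delta)\le\ell\le L$. There is a deterministic $Y\subset S$ with $|Y|\le C_\delta\,m(\ell/L)$ such that*
$$\sum_{X\cap S}\psi^2\lesssim\delta\,|X\cap S|.$$

*Proof.* Put $\kappa=L^{d-2}{\rm cap}(\ell/L)$. We build trees, bound their resistance, attach sinks, and then compute the cost.

**Step 1: trees.** Divide $S$ into $N=(\ell/H)^d$ dyadic *blocks* of side $H=2^h$ cells. We will choose $h$ and a depth $J\le h$ later. Let $b=1,3,5,8$ for $d=2,3,4,5$, and let $b=2^{d-2}-1$ for $d\ge6$.

In each block $B$ select nested dyadic cubes, starting with $B$ at level $h$. A selected cube of level $j\geq1$ has side $2^j$. It has one selected child if $j>J$, and $b$ selected children if $j\le J$. There are thus $N_j=b^{(J-j)_+}$ selected cubes at level $j$.

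A *group of weight $k$* is a set of $\lceil kD\rceil$ outliers in one cell. Put a group of weight $k_j=2^{j(d-1)/2}$ in each selected cube of level $j\le J$. Join it to the group of each child by a *wire*, meaning a chain of $O(2^j)$ new groups of weight $k_j$ in equal or face-adjacent cells of that cube. Distinct groups may share a cell, since additional edges only increase $\mathcal E$.

The level-$J$ group is the *root*. A tree uses $O(VD)$ outliers, where
$$V=\sum_{j\le J}N_j2^{j(d+1)/2}.$$

**Step 2: resistance.** Put $R_j=2^{j(2-d)}/N_j$, and let $R$ be any number with $R\gtrsim\sum_{j\le h}R_j$. Let $a_B$ be the mean of $w$ on the root. We claim that
$$(w_B-a_B)^2\lesssim R\,\mathcal E_B(w).\tag{A.13}$$

Let $\bar w$ be the average of $w_z$ over the selected cells of level zero. For a level-$j$ cube $P$ and its child $P'$, the lattice $\ell^1$ Poincaré inequality gives
$$|w_{P'}-w_P|\lesssim2^{j(1-d)}\sum_{z\sim z'\text{ in }P}|w_z-w_{z'}|,$$
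where the sum is over face-adjacent cells. Average over selected cubes and telescope. This gives
$$|\bar w-w_B|\lesssim\sum_{z\sim z'}|w_z-w_{z'}|\sum_jq_j1_j(z,z'),\qquad q_j=2^{j(1-d)}/N_j,$$
where $1_j$ indicates that the pair lies in a selected cube of level $j$. Because $b<2^{d-1}$, the $q_j$ decrease geometrically. Hence
$$\sum_{z\sim z'}\Big(\sum_jq_j1_j\Big)^2\lesssim\sum_jq_j^2N_j2^{jd}=\sum_jR_j.$$
By Cauchy–Schwarz, $(\bar w-w_B)^2\lesssim R\,\mathcal E_B(w)$.

Next let $a_j$ be the average, over selected cubes of level $j$, of the mean of $w$ on the cube's group. By (A.3), $(a_0-\bar w)^2\lesssim R_0\mathcal E_B(w)$. Along a level-$j$ wire, the squared difference of the end means is at most $O(2^j/k_j^2)$ times the energy of that wire. Therefore $(a_j-a_{j-1})^2$ is at most $O(R_j)$ times the energy of all level-$j$ wires.

The wires use disjoint sets of edges, so Cauchy–Schwarz proves (A.13). The argument remains valid if the root is enlarged.

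**Step 3: sinks.** Let $\mathcal K(w)=\lambda D^{-2}\sum_Y\deg\,w^2$. A group of weight $k$ contributes at least $\lambda k^2$ times its squared mean to $\mathcal K$.

For $d\le4$, add weight $L/\sqrt R$ to each root. For $d\ge5$, place a single group of weight $L\sqrt{N/R}$ in $S$. Join it to each root by a separate wire of length $O(\ell)$ and weight $\sqrt{\ell/R}$, and add that weight to the root. Each of these wires has resistance $O(R)$.

In both cases $\sum_Ba_B^2\lesssim R(\mathcal E+\mathcal K)(w)$. Combine this with (A.13) and Lemma 1(b), noting that $R\gtrsim H^{2-d}$:
$$D^{-1}\sum_{X\cap S}w^2\lesssim H^dR\,(\mathcal E+\mathcal K)(w).\tag{A.14}$$

There is a cutoff $\chi$ equal to one on the $r$-neighborhood of $S$, with $\widetilde Q(\chi)\lesssim{\rm cap}(\ell/L)$. For $d\ge3$, let it decay linearly over distance $\ell/L$. For $d=2$, let it decay logarithmically out to a constant distance. If $\ell/L$ exceeds a small constant, take $\chi=1$.

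Since $Q^+(1-\chi)=0$, the minimizing property of $\psi$ gives
$$(\mathcal E+\mathcal K)(\psi)\lesssim L^{d-2}F_1(\psi)\le L^{d-2}\widetilde Q(\chi)\lesssim\kappa.$$
Let $H$ be the largest power of two with $H^dR\le\delta\ell^d/\kappa$, where $R$ is specified below. Then (A.14) gives the required bound on $\psi$, and $N\asymp R\kappa/\delta$.

**Step 4: cost.** Constants in the cost bounds may depend on $\delta$. We must show that
$$|Y|/D\lesssim L\sqrt\kappa+L^2\varepsilon_d\,\kappa,$$
since the right side has order $m(\ell/L)/D$.

*Case $d=2$.* Take $J=0$ and $R=\log L$. Since $\log L\le(1+\log\ell)\log(eL/\ell)$, we have $1\le H\le\ell$ for $\ell\ge\ell_0(\delta)$. The cost is $O(NL/\sqrt R)=O(\kappa L\sqrt{\log L})$.

*Case $d=3,4$.* Let $2^J$ be the largest power of two not exceeding $\min\{L^{2/3},\sqrt\delta\,\ell\}$. Here $2^{d-2}<b<2^{(d+1)/2}$. So we may take $R=2^{J(2-d)}$, which gives $2^J\le H\le\ell$. Also $V\asymp2^{J(d+1)/2}\lesssim L/\sqrt R$. The cost is of order
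$$NL/\sqrt R\asymp\kappa L\sqrt R\lesssim L\sqrt\kappa+\kappa L^{(5-d)/3}.$$

*Case $d=5$.* Take $J=h$ and $R=(h+1)H^{-3}$, so that $V=(h+1)H^3$. The trees cost $NV\lesssim\kappa\log^2L$, and the sink costs $O(L\sqrt\kappa)$. Here $N\lesssim\log^{5/2}L$. The wires to the sink therefore cost
$$N\ell\sqrt{\ell/R}\asymp\sqrt{N\ell^3\kappa}\lesssim\kappa\log^{5/4}L.$$

*Case $d\ge6$.* Take $J=h$. Now $2^{(d+1)/2}<b<2^{d-2}$, so we may take $R=b^{-h}$, and $V\asymp b^h$. The trees cost $O(\kappa)$ and the sink costs $O(L\sqrt\kappa)$.

Put $\gamma=d-2-\log_2b\le2^{3-d}$. Then $H^{2+\gamma}\asymp\ell^2$, so $N\lesssim\ell^{d\gamma/2}\le\ell$. The wires to the sink cost $O(\sqrt{N\ell^3\kappa})=O(\ell^{(d+2)/2})=O(\kappa)$. □

We now finish the proof of the theorem. Given $s$, choose a dyadic cube $S$ of side $\ell$ cells, with $\ell_0(\delta)\le\ell\le C_\delta sL$, large enough that the cell counts force $|X\cap S|\ge ns^d$. We allow $S=\mathbb T^d$. Lemma 5 supplies $Y$ with $|Y|\le C_\delta m(s)$. For small $\delta$, Markov's inequality and (A.12) prove (i).

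For (ii), take $S\subset\mathcal C$, which is possible when $s_0$ is small. Fix a smooth nonzero function $h$ supported in $\mathcal C'$, with $0\le h\le1$. By the strong maximum principle, $\mathcal L^{-1}h\ge3\beta$ for some constant $\beta>0$. Hence, with high probability, $\langle\widetilde g_v,h\rangle\ge2\beta$ for all $v$. If $\Delta_v$ is below a suitable constant, some point of $\mathcal C'[X]$ therefore has score above $\beta$.

By symmetry of the scores, (A.12) and Lemma 5,
$$\frac1n\sum_{v\in X}\sum_{u\in X\cap S}g_v(u)\lesssim\sum_{X\cap S}\psi\lesssim\sqrt\delta\,|X\cap S|.$$
Choose $\delta$ so small that, for all but $\theta n/2$ seeds, at least half of $X\cap S$ has score at most $\beta$.

Finally, put $t=(\theta/2)^{1/d}$. For $s\le t$ we have $m(s)/m(t)\le\sqrt{{\rm cap}(s)/{\rm cap}(t)}$. So when $s_0$ is small, Theorem 1 at scale $t$ gives the required bound on $\Delta_v$ for all but $\theta n/2$ seeds. For every remaining seed, a sweep cut avoiding $\mathcal C'[X]$ has level above $\beta$, and so misses at least half of $X\cap S$. □
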